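# On the stretched exponential convergence of Matching Pursuits in localized dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gribonval and Vandergheynst showed that Matching Pursuit converges exponentially on a finite combination of atoms when a stability condition keeps it among finitely many atoms. We ask how far the pursuit spreads when nothing retains it, and what the spreading costs. In every exponentially localized frame with a $d$-dimensional index set, whatever its coherence, the error on an $m$-term expansion decays at least like $\exp(-\kappa(n/m)^{1/(d+1)})$. The bound extends to approximate expansions with no penalization factor. It is sharp in both $n$ and $m$, already for a Riesz basis of translates of one compactly supported function, in which the pursuit of a finite expansion picks every atom infinitely often. In contrast, for translates whose Babel function is at most $3/4$, the pursuit never leaves the convex hull of the expansion, and this constant is optimal.

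**Key-words:** matching pursuit, greedy algorithm, localized frame, shift-invariant dictionary, rate of convergence.

## 1 Introduction

Let $\mathcal D=\{g_k,\ k\in\Lambda\}$ be a dictionary of unit norm atoms in a Hilbert space $\mathcal H$, with synthesis operator $\mathbf D\boldsymbol c=\sum_kc_kg_k$, and let $\mathbf D_I$ be its restriction to an index set $I$. Matching Pursuit (MP) [12] approximates $f$ by repeatedly removing from the residual $r_n$ its component along the best correlated atom. We are interested in the decay of $\|r_n\|$ when $f$ is *simple*, that is, a finite combination of atoms, or close to such a function.

In finite dimension the decay is exponential, at a rate which deteriorates with the dimension. In infinite dimension a sum of two atoms can already be hard [3]: Klusowski and Siegel [9] showed that the worst polynomial exponent is about $0.182$. Villemoes [15] obtained exponential convergence for sums of two Walsh wavelet packets. Gribonval and Vandergheynst [6], building on Tropp [14], identified a general mechanism. If $f$ is a combination of atoms from a set $I$ which meets the Stability Condition
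$$\eta(I):=\sup_{k\notin I}\|\mathbf D_I^\dagger g_k\|_1<1,\tag{1}$$
then MP stays in $I$, and it converges exponentially when $I$ is finite. This covers all simple functions when the supremum of the Babel function,
$$p(\mathcal D):=\sup_k\sum_{l\ne k}|\langle g_k,g_l\rangle|,$$
is less than $1/2$. Livshitz [10] showed that $p(\mathcal D)<\infty$ is not enough. Under bounds on sparse eigenvalues, Luo, Spindler and Kueck [11] obtained polynomial rates. For convolutional dictionaries, the guarantees of [13] concern other pursuits and rest on local coherence conditions.

What happens when no finite set retains the pursuit? In many dictionaries the atoms have positions and interact mostly with their neighbours. A wrong atom leaves an error which may attract another wrong atom a little farther away. We ask whether this can go on forever, how fast, and what then remains of exponential convergence. Our first featured theorem applies to *localized frames* (Definition 1). These include B-spline bases, convolutional frames and Gaussian Gabor frames.

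**Theorem 1** *Let $\mathcal D$ be a localized frame of dimension $d$. There are $C,\kappa>0$ such that, for every $f\in\mathcal H$, every $\boldsymbol c$ with at most $m$ nonzero entries and every $n$, MP satisfies*
$$\|r_n\|\le\|f-\mathbf D\boldsymbol c\|+C\|\boldsymbol c\|_2\exp\left(-\kappa\,(n/m)^{1/(d+1)}\right).\tag{2}$$

There is no condition on the coherence or on $m$. On an $m$-term expansion, $O(m\ln^{d+1}(1/\varepsilon))$ steps therefore bring the error below $\varepsilon\|\boldsymbol c\|_2$. The quasi-incoherent case needs $O(m\ln(1/\varepsilon))$ steps [6]. The $d$ extra logarithms cannot be removed, even without redundancy.

**Theorem 2** *For every $d\ge1$ there is a compactly supported function in $L^2(\mathbb R^d)$ whose integer translates form a Riesz basis of their closed span, and there is a finite $I\subset\mathbb Z^d$, such that for every $f=\sum_{k\in I}c_kg_k$ with positive coefficients:*

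1. *MP picks every atom of the dictionary infinitely often;*
2. *$\ln(1/\|r_n\|)\asymp n^{1/(d+1)}$ as $n\to\infty$.*

*The coherence of the basis can be taken arbitrarily small.*

In these bases $p(\mathcal D)$ is slightly less than $1$. For smaller values, translation invariance confines the pursuit well beyond the general threshold $1/2$.

**Theorem 3** *Let $\mathcal D$ consist of the integer translates of a function in $L^2(\mathbb R^d)$, with $p(\mathcal D)\le3/4$. Let $I$ be finite and let $J$ be the set of lattice points in its convex hull. For every $f=\sum_{k\in I}c_kg_k$:*

1. *MP only picks atoms from $J$;*
2. *$\|r_n\|^2\le\big(1-1/(4\operatorname{card}J)\big)^n\|f\|^2$.*

*The first statement fails if $3/4$ is replaced by any larger number.*

The featured theorems are special cases of Theorems 4–6, which also cover weak pursuits. Section 2 contains the definitions. Section 3 proves the upper bound and Section 4 the lower bounds, including a polynomial one when the frame bound is lost. Section 5 deals with confinement, and Section 6 gives examples.

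Several tools are borrowed. Lemma 1 is a standard fact about localized matrices [7, 8]. Exponential weights are a classical way to prove decay [1, 2]. Lemma 3 is inspired by the forbidden configurations of sandpile models [4]. Section 5 combines the stability theorem of [6] with an identity of Sparre Andersen [5]. The main contributions are the monotonicity of weighted energies along a pursuit (Lemma 2) and the proof that a pursuit can be forced to spread (Lemma 4).

## 2 Matching Pursuit(s) and localized dictionaries

### 2.1 Weak Matching Pursuits

Fix $0<\alpha\le1$. Set $r_0=f$ and $a_n:=\sup_k|\langle r_n,g_k\rangle|$. Weak($\alpha$) MP picks any index $k_{n+1}$ such that $b_n:=\langle r_n,g_{k_{n+1}}\rangle$ satisfies $|b_n|\ge\alpha a_n$, and sets $r_{n+1}=r_n-b_ng_{k_{n+1}}$. Thus
$$\|r_{n+1}\|^2=\|r_n\|^2-|b_n|^2,\tag{3}$$
and in particular $a_n\to0$. Plain MP is the case $\alpha=1$. Our upper and lower bounds hold for every admissible sequence of choices.

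### 2.2 Localized frames

**Definition 1** *A dictionary is a* **localized frame of dimension $d$** *if $\Lambda$ carries a pseudo-metric $\varrho$ and there are positive constants $V,E,\gamma,A$ such that:*

1. *each closed ball of radius $R\ge1$ contains at most $VR^d$ indices;*
2. *$|\langle g_k,g_l\rangle|\le Ee^{-\gamma\varrho(k,l)}$ for all $k,l$;*
3. *$\sum_k|\langle f,g_k\rangle|^2\ge A\|f\|^2$ for all $f\in\mathcal H$.*

The integer translates of finitely many compactly supported functions on $\mathbb R^d$ qualify whenever they form a frame of their closed span. So do Gabor frames of $L^2(\mathbb R)$ on a lattice with finitely many Gaussian windows, with $d=2$.

By the first condition, $\sup_k\sum_le^{-t\varrho(k,l)}$ is bounded in terms of $t,V,d$ for every $t>0$. By Schur's test the Gram matrix $\mathbf G=\mathbf D^*\mathbf D$ then satisfies $\|\mathbf G\|\le B$, with $B$ depending only on $V,d,E,\gamma$. Since $e^s-1\le se^s$, we also have
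$$\sup_k\sum_l\big(e^{\epsilon\varrho(k,l)}-1\big)e^{-t\varrho(k,l)}\le C(t,V,d)\,\epsilon,\qquad0\le\epsilon\le t/2.\tag{4}$$

## 3 MP in localized frames

### 3.1 Rate of convergence

**Theorem 4** *In a localized frame of dimension $d$, Weak($\alpha$) MP satisfies (2) with constants depending only on $V,d,E,\gamma,A,\alpha$. Moreover, if $f=\mathbf D\boldsymbol c$ with $\boldsymbol c$ supported in a finite set $I$, then*
$$|b_n|\le C\|\boldsymbol c\|_2\,e^{-\kappa\varrho(k_{n+1},I)}.\tag{5}$$

Estimate (5) is a speed limit: the pursuit cannot reach distance $R$ from $I$ until the correlations are exponentially small in $R$. The proof needs two lemmas. The first provides coordinates in which the energy of a vector has a location.

**Lemma 1** *There are a linear isometry $\mathbf U:\mathcal H\to\ell^2(\Lambda)$ and constants $C_1\ge1$, $\gamma_1>0$, depending only on $V,d,E,\gamma,A$, such that*
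$$|(\mathbf Ug_k)(l)|\le C_1e^{-\gamma_1\varrho(k,l)},\qquad\|\mathbf Uf\|_\infty\le C_1\sup_k|\langle f,g_k\rangle|.$$

**Proof:** The spectrum of $\mathbf G$ lies in $\{0\}\cup[A,B]$. Let $\Gamma$ be the contour at distance $A/2$ from $[A,B]$, and set
$$\mathbf G_\pm:=\frac1{2\pi i}\oint_\Gamma\zeta^{\pm1/2}(\zeta-\mathbf G)^{-1}d\zeta .$$
These are the square roots of $\mathbf G$ and of its pseudo-inverse. Put $\mathbf U=\mathbf G_-\mathbf D^*$. Then $\mathbf U^*\mathbf U=\mathbf D\mathbf G^\dagger\mathbf D^*$ is the identity, because $\mathbf D$ is onto, and $\mathbf U\mathbf D=\mathbf G_+$. It is therefore enough to show that the entries of $\mathbf G_\pm$ decay exponentially. We use the argument of Combes and Thomas [2].

Fix $l$ and $N$, and let $\mathbf W$ be the multiplication by $\exp(\gamma_1\min(\varrho(\cdot,l),N))$. By (4) and Schur's test, $\|\mathbf W\mathbf G\mathbf W^{-1}-\mathbf G\|\le A/4$ for a small $\gamma_1$ independent of $l$ and $N$. On $\Gamma$ we have $\|(\zeta-\mathbf G)^{-1}\|\le2/A$, hence $\|\mathbf W(\zeta-\mathbf G)^{-1}\mathbf W^{-1}\|\le4/A$. Letting $N\to\infty$ shows that the $(k,l)$ entry of $(\zeta-\mathbf G)^{-1}$ has modulus at most $(4/A)e^{-\gamma_1\varrho(k,l)}$. We conclude by integrating over $\Gamma$. ■

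For a bounded weight $w:\Lambda\to(0,\infty)$, define the norm $\|f\|_w$ by
$$\|f\|_w^2:=\sum_lw(l)|(\mathbf Uf)(l)|^2.$$
The pursuit decreases all these norms at once, provided the weight varies slowly.

**Lemma 2** *There is $\epsilon\in(0,\gamma_1/2]$, depending only on $V,d,E,\gamma,A,\alpha$, with the following property. If $w(l)\le e^{\epsilon\varrho(k,l)}w(k)$ for all $k,l$, then Weak($\alpha$) MP satisfies*
$$\|r_{n+1}\|_w^2\le\|r_n\|_w^2-\tfrac12w(k_{n+1})|b_n|^2.$$

**Proof:** Write $k=k_{n+1}$, $z=\mathbf Ur_n$, $s=\mathbf Ug_k$, and
$$\Delta(l):=|z(l)-b_ns(l)|^2-|z(l)|^2.$$
By (3), $\sum_l\Delta(l)=-|b_n|^2$. The selection rule and Lemma 1 give $\|z\|_\infty\le C_1|b_n|/\alpha$. As $|s(l)|\le1$, it follows that
$$|\Delta(l)|\le C_2|b_n|^2e^{-\gamma_1\varrho(k,l)},\qquad C_2:=C_1(1+2C_1/\alpha).$$
Since $|w(l)-w(k)|\le(e^{\epsilon\varrho(k,l)}-1)w(k)$, we get
$$\sum_lw(l)\Delta(l)\le w(k)|b_n|^2\Big(-1+C_2\sum_l\big(e^{\epsilon\varrho(k,l)}-1\big)e^{-\gamma_1\varrho(k,l)}\Big).$$
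By (4), the last factor is at most $-1/2$ when $\epsilon$ is small enough. ■

**Proof (of Theorem 4):** Let $I$ be the support of $\boldsymbol c$, which we may assume nonempty, and let $f^\star=\mathbf D\boldsymbol c$. For $R\ge0$ take
$$w(l):=\min\big(1,\ e^{\epsilon(\varrho(l,I)-R)}\big),$$
which is admissible in Lemma 2. For $k\in I$ we have
$$\sqrt{w(l)}\,|(\mathbf Ug_k)(l)|\le C_1e^{-\epsilon R/2}e^{-\gamma_1\varrho(k,l)/2}.$$
Schur's test gives $\|f^\star\|_w\le C_3e^{-\epsilon R/2}\|\boldsymbol c\|_2$. Since $w\le1$, Lemma 2 yields, for all $n$,
$$\|r_n\|_w\le\|f\|_w\le\Sigma:=\|f-f^\star\|+C_3e^{-\epsilon R/2}\|\boldsymbol c\|_2.$$
It also yields $w(k_{n+1})|b_n|^2\le2\Sigma^2$. When $f=f^\star$, the choice $R=\varrho(k_{n+1},I)$ proves (5).

Now let $R\ge1$. The weight equals $1$ outside a set of at most $VmR^d$ indices. Hence
$$\|r_n\|^2\le\Sigma^2+VmR^d\|\mathbf Ur_n\|_\infty^2\le\Sigma^2+M|b_n|^2,\qquad M:=VC_1^2\alpha^{-2}mR^d\ge1.$$
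Together with (3) this gives
$$\|r_{n+1}\|^2-\Sigma^2\le(1-1/M)\big(\|r_n\|^2-\Sigma^2\big).$$
Put $t=e^{-n/(2M)}$. As $\|f\|\le\Sigma+\|f^\star\|$ and $t\le1$, we obtain
$$\|r_n\|^2\le\Sigma^2+t^2\big(2\Sigma\|f^\star\|+\|f^\star\|^2\big)\le\big(\Sigma+t\|f^\star\|\big)^2.$$
Recall that $\|f^\star\|\le\sqrt B\|\boldsymbol c\|_2$. For $n\ge m$, the choice $R=(n/m)^{1/(d+1)}$ gives (2). For $n<m$, (2) follows from $\|r_n\|\le\|f\|$ after enlarging $C$. ■

### 3.2 Best $m$-term approximation

Suppose that the frame is a Riesz basis. The orthogonal projection of $f$ onto any $m$ atoms then has coefficients of norm at most $A^{-1/2}\|f\|$. With $\sigma_m(f)$ the error of best $m$-term approximation, (2) becomes
$$\|r_n\|\le\sigma_m(f)+C'\|f\|\exp\left(-\kappa(n/m)^{1/(d+1)}\right).$$
In [6, Theorem 3] the error reached is $\sqrt{1+4m}\,\sigma_m(f)$, and $m$ is limited by the coherence. Here any factor larger than $1$ is reached when $\sigma_m(f)>0$, and $m$ is arbitrary. The constants do not depend on the number of atoms, so the bound is also informative for long finite signals.

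## 4 MP beyond the Stability Condition

### 4.1 A family of shift-invariant dictionaries

Let $Q$ be a symmetric probability distribution on $\mathbb Z^d$ whose support is finite, excludes $0$, and contains the unit coordinate vectors $\pm e_i$. Call two sites $k,j$ *neighbours* if $Q(k-j)>0$. For $0<p\le1$, let $\mathcal D_{Q,p}$ be a dictionary with Gram matrix $\mathrm{Id}-\mathbf P$, where $\mathbf P$ has entries $P(k,j)=pQ(k-j)$. The space $\mathcal H$ is its closed span.

One realization consists of the integer translates of
$$g=\sqrt{1-p}\;h_0+\sum_{j:\,Q(j)>0}\sqrt{pQ(j)/2}\;\big(h_j-h_j(\cdot-j)\big),$$
where the $h_j$ are orthonormal and supported in $[0,1]^d$. We have $p(\mathcal D_{Q,p})=p$, and the coherence is $p\max Q$. For $p<1$ the dictionary is a Riesz basis and a localized frame of dimension $d$, with $A=1-p$.

Write $\mathcal B(z,R)$ for the set of lattice points within Euclidean distance $R$ of $z\in\mathbb Z^d$.

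**Theorem 5** *There is $R_0=R_0(Q,\alpha)$ such that the following holds for Weak($\alpha$) MP in $\mathcal D_{Q,p}$ whenever $p\ge1-R_0^{-2}$. Let $f=\mathbf D\boldsymbol c$, with $\boldsymbol c$ finitely supported, nonnegative, and positive on $\mathcal B(0,R_0)$.*

1. *If $p<1$, every atom is picked infinitely often, and $\|r_n\|\ge\delta\exp(-Cn^{1/(d+1)})$ for all $n$.*
2. *If $p=1$, then $\|r_n\|\ge\delta\,n^{-C}$ for all $n\ge1$.*

*Furthermore, if $p<1$, then for each $m\ge m_0:=\operatorname{card}\mathcal B(0,R_0)$ and each $n$, some nonzero $\boldsymbol c$ with at most $m$ nonzero entries gives, for $f=\mathbf D\boldsymbol c$,*
$$\|r_n\|\ge C^{-1}\|\boldsymbol c\|_2\exp\left(-C(n/m)^{1/(d+1)}\right).\tag{6}$$
*Here $C$ depends only on $Q,p,\alpha$, while $\delta>0$ also depends on $f$.*

Theorem 2 follows from Theorems 4 and 5, with $Q$ uniform on a large centred cube minus the origin. Estimate (6) shows that (2) is also sharp in $m$.

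We work with the coefficients of the residual. Write $r_n=\mathbf Dx_n$ with $x_0=\boldsymbol c\ge0$. The correlations of $r_n$ with the atoms are the entries of $x_n-\mathbf Px_n$. A step at the site $k=k_{n+1}$ therefore performs
$$x_{n+1}(k)=(\mathbf Px_n)(k)\tag{7}$$
and leaves the other entries unchanged. So $x_n\ge0$ for all $n$, and the modified entry jumps, up or down, by $|b_n|\ge\alpha a_n$. For $a>0$ define
$$T(a):=\min\{n:\ a_n\le a\}<\infty.$$
Each of the first $T(a)$ steps makes a jump of size at least $\alpha a$.

### 4.2 The running minimum

The pursuit produces correlations of both signs, which may cancel. We avoid following them by studying the smallest value taken by each coefficient.

**Lemma 3** *Let $n_0\le n_1$, and suppose that steps $n_0+1,\dots,n_1$ all make jumps of size at least $h>0$. Set*
$$u(k):=\min_{n_0\le n\le n_1}x_n(k),\qquad v:=u-\mathbf Pu,$$
*and call $k$* lowered *if $u(k)<x_{n_0}(k)$.*

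1. *If $k$ is lowered, then $v(k)\ge0$.*
2. *Of any two lowered neighbours, at least one, say $k$, has a neighbour $j$ such that*
$$v(k)+P(k,j)v(j)\ge P(k,j)^2h.$$

**Proof:** For a lowered site $k$, let $t=t(k)>n_0$ be the first time in $[n_0,n_1]$ at which $x_t(k)=u(k)$. Step $t$ is a downward jump at $k$. Hence $x_{t-1}(k)\ge u(k)+h$, and by (7),
$$v(k)=\mathbf P(x_{t-1}-u)(k)\ge0.\tag{8}$$

Now let $k,k'$ be lowered neighbours, labelled so that $t(k')<t=t(k)$. Let $s$ be the last step with $n_0<s<t$ which is made at $k$ or at a neighbour of $k$. It exists because $t(k')$ is such a step. If it were made at $k$, the correlation at $k$ would be zero from time $s$ to time $t-1$, and step $t$ would make no jump. So it is made at a neighbour $j$.

We then have $x_{s-1}(k)=x_{t-1}(k)\ge u(k)+h$, and $x_{s-1}\ge u$ everywhere. Therefore
$$x_{t-1}(j)=(\mathbf Px_{s-1})(j)\ge(\mathbf Pu)(j)+P(j,k)h=u(j)-v(j)+P(j,k)h.$$
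Keeping only the term of index $j$ in (8) proves the second statement. ■

### 4.3 Spreading of the coefficients

The next lemma rests on two facts. Jumps of size at least $\alpha a$ cannot push the coefficients, suitably averaged, below a paraboloid whose slope at its rim is of order $aR$. At time $T(a)$ all correlations are at most $a$, so such a slope cannot flatten abruptly. The coefficients must then extend beyond the rim.

**Lemma 4** *There are $\lambda,K>1$ and $R_0\ge2$, depending only on $Q$ and $\alpha$, with $(\lambda-1)R_0\ge1$ and the following property. Let $a>0$, $R\ge R_0$ and $(1-p)R^2\le1$. If $x_{n_0}\ge aR^2$ on $\mathcal B(z,R)$ for some $n_0\le T(a)$, then*
$$x_{T(a)}\ge\frac aK(\lambda R)^2\quad\text{on }\mathcal B(z,\lambda R).$$

**Proof:** We use the following minimum principle twice. *If $\chi\ge0$ outside a finite set, and $\chi\ge\mathbf P\chi$ wherever $\chi<0$, then $\chi\ge0$.* Indeed, at a negative minimum we would have $\min\chi\ge\mathbf P\chi\ge p\min\chi\ge\min\chi$. All neighbours would then be minima too, and there would be infinitely many minima.

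Let $q$ be half the smallest positive value of $Q$, and let $L\ge1$ be the largest length of a vector in its support. As $p\ge1/2$, neighbours satisfy $P(k,j)\ge q$. Set
$$\beta=\frac{\alpha q^3}{2L^2},\quad\theta=\frac{q\beta}{72d},\quad R_0=\frac{24L}{\theta},\quad\lambda=1+\frac\theta8,\quad K=\frac{100}{\beta\theta}.$$
We may take $z=0$. Put $\tau=\theta R^2$ and $\phi(k)=(R-2L)^2-|k|^2$ on $\mathbb Z^d$. From $R\ge R_0$ we get
$$R^2-\tau/6\le(R-2L)^2\le R^2,\qquad4R\le\tau,\qquad\beta\tau\ge1200.\tag{9}$$
By the symmetry of $Q$,
$$\sum_jQ(j)\big(\phi(k+j)-\phi(k)\big)=-\sum_jQ(j)|j|^2\ge-L^2.\tag{10}$$
Hence $\phi-\mathbf P\phi\le(1-p)R^2+L^2\le2L^2$.

Apply Lemma 3 with $n_1=T(a)$ and $h=\alpha a$. Write $x=x_{T(a)}$ and $\mathbf S=\mathrm{Id}+\mathbf P+\mathbf P^2$.

*Step 1: a paraboloid lies below $\mathbf Sx$.* Let $\chi=\mathbf Su-\beta a\phi$, and suppose $\chi(k)<0$. Then $\phi(k)>0$, so all sites within two neighbour steps of $k$ lie in $\mathcal B(0,R)$. All of them are lowered, since otherwise $\mathbf Su(k)\ge q^2aR^2\ge\beta a\phi(k)$. In particular $v\ge0$ at these sites.

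Choose a neighbour $k'$ of $k$. By Lemma 3, $v+\mathbf Pv\ge q^2h$ at $k$ or at $k'$. In both cases $\mathbf Sv(k)\ge q^3h=2L^2\beta a$. Consequently
$$(\chi-\mathbf P\chi)(k)=\mathbf Sv(k)-\beta a(\phi-\mathbf P\phi)(k)\ge0.$$
The minimum principle gives $\chi\ge0$. As $x\ge u\ge0$, we obtain
$$\mathbf Sx\ge\beta a\max(\phi,0).\tag{11}$$

*Step 2: the rim is rounded off.* Let $F(t)=\beta(t+\tau)^2/(4\tau)$ for $|t|\le\tau$, and $F(t)=\beta\max(t,0)$ otherwise. This function is convex and $C^1$, with $0\le F'\le\beta$. Put $\psi=F\circ\phi$. We claim that
$$\mathbf P\psi-\psi\ge3\quad\text{on the finite set }\{|\phi|<\tau\}.\tag{12}$$

Let $k$ be in this set. By (9), $R^2/2\le|k|^2\le2R^2$. Choose $i$ with $|k\cdot e_i|\ge|k|/\sqrt d$. The two increments $\phi(k\pm e_i)-\phi(k)=\mp2k\cdot e_i-1$ have opposite signs, and their moduli lie between $R/\sqrt{2d}$ and $4R\le\tau$. So one of them, say $\Delta$, satisfies $|\phi(k)+\Delta|\le\tau$. At the point $\phi(k)+\Delta$, the function $F$ exceeds its tangent at $\phi(k)$ by
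$$\frac{\beta\Delta^2}{4\tau}\ge\frac{\beta}{8d\theta}=\frac9q.$$
For all other increments $F$ is at least its tangent. With (10), this gives
$$\sum_jQ(j)\big(\psi(k+j)-\psi(k)\big)\ge9-\beta L^2\ge8.$$
Since $(1-p)\psi(k)\le\beta\theta\le1$, we get $(\mathbf P\psi-\psi)(k)\ge8p-1\ge3$, which is (12).

By the definition of $T(a)$ we have $|x-\mathbf Px|\le a$, so $\mathbf Sx-\mathbf P\mathbf Sx\ge-3a$. Thus $\chi'=\mathbf Sx-a\psi$ satisfies $\chi'\ge\mathbf P\chi'$ on $\{|\phi|<\tau\}$. Elsewhere $\chi'\ge0$ by (11). The minimum principle gives $\mathbf Sx\ge a\psi$ everywhere.

*Step 3: conclusion.* As $\lambda^2\le1+\theta/3$, (9) gives $\phi\ge-\tau/2$ on $\mathcal B(0,\lambda R)$. Hence $\psi\ge\beta\tau/16$ there. From $\mathbf Px\le x+a$ we also get $\mathbf Sx\le3x+3a$. Therefore, on that ball,
$$x\ge a\Big(\frac{\beta\tau}{48}-1\Big)\ge\frac{a\beta\tau}{50}=\frac{2aR^2}K\ge\frac aK(\lambda R)^2.\qquad■$$

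### 4.4 Counting the steps

**Proof (of Theorem 5):** Suppose that $\boldsymbol c\ge aR_0^2$ on the balls $\mathcal B(z,R_0)$, $z\in Z$, for some $a>0$ and some set $Z$ of $\nu$ centres. For statements 1 and 2 we take $Z=\{0\}$. Define the nondecreasing times
$$T_0=0,\qquad T_{i+1}=T(aK^{-i}).$$

First let $p<1$, and let $Z_i$ be the set of sites within $\ell^1$ distance $i$ of $Z$. The ball $\mathcal B(z,\lambda R_0)$ contains the balls of radius $R_0$ centred at $z$ and at its $2d$ nearest lattice points. By induction, Lemma 4 with $R=R_0$ gives
$$x_{T_i}\ge aK^{-i}R_0^2\quad\text{on }\mathcal B(z,R_0),\ \text{for all }z\in Z_i.\tag{13}$$

Fix an integer $s$ with $K^{s-1}(1-p)>1$. Since $\|x_n\|_\infty\le a_n/(1-p)$, we have $\|x_{T_{i+s}}\|_\infty<aK^{-i}$. Comparing with (13), *every site of $Z_i$ is picked between times $T_i$ and $T_{i+s}$*. In particular, every atom is picked infinitely often.

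Given $n$, let $j=\lceil(d+1)(n/\nu)^{1/(d+1)}\rceil$. Assume that the centres are more than $2js$ apart in $\ell^1$ distance, which is no condition when $\nu=1$. An $\ell^1$ ball of radius $i$ contains at least $((i+1)/d)^d$ lattice points, so
$$T_{js}\ge\sum_{i=0}^{j-1}\operatorname{card}Z_{is}\ge\nu d^{-d}\sum_{i=1}^ji^d\ge\nu\Big(\frac j{d+1}\Big)^{d+1}\ge n.$$
By (13) and the lower Riesz bound,
$$\|r_n\|\ge\|r_{T_{js}}\|\ge\sqrt{1-p}\,\|x_{T_{js}}\|_2\ge\sqrt{(1-p)\nu}\;aK^{-js}.$$
For $\nu=1$ this is statement 1. For (6), take $\nu=\lfloor m/m_0\rfloor\ge m/(2m_0)$ centres with the required separation. Let $\boldsymbol c$ be the indicator of the union of their balls, and let $a=R_0^{-2}$. Then $\|\boldsymbol c\|_2^2\le\nu m_0$, and (6) follows.

Now let $p=1$. Lemma 4 applies at every radius $R\ge R_0$. By induction,
$$x_{T_i}\ge aK^{-i}(\lambda^iR_0)^2>0\quad\text{on }\mathcal B(0,\lambda^iR_0).$$
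If $\boldsymbol c$ has $m$ nonzero entries, then $x_n$ has at most $m+n$. Hence $T_i\ge\lambda^i-m$. Given $n$, let $i\ge1$ be the least integer with $\lambda^i>n+m$. Then $n<T_i$, so
$$\|r_n\|\ge a_n>aK^{-(i-1)}\ge a\,(n+m)^{-\ln K/\ln\lambda}.$$
This is statement 2. ■

## 5 Stability of half-spaces

The stability theorem [6, Theorem 4] allows infinite index sets: if $\eta(I)<\alpha$ and $f$ is a combination of atoms from $I$, then Weak($\alpha$) MP only picks indices in $I$. We apply it to half-spaces.

**Theorem 6** *Let $\Lambda=\mathbb Z^d$, let $\langle g_k,g_l\rangle$ depend only on $k-l$, and assume*
$$p:=p(\mathcal D)\le1-(1+\alpha)^{-2}.$$
*Let $I$ be finite, and let $J$ be the set of lattice points in its convex hull. For $f=\mathbf D_I\boldsymbol c$, Weak($\alpha$) MP only picks indices in $J$, and*
$$\|r_n\|^2\le\Big(1-\frac{\alpha^2(1-p)}{\operatorname{card}J}\Big)^n\|f\|^2.$$

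We need Sparre Andersen's identity [5, Section XII.7]. For a real random walk $Y_n$ started at $0$, with independent identically distributed increments, and for $0\le p<1$,
$$1+\sum_{n\ge1}p^n\Pr(Y_1<0,\dots,Y_n<0)=\exp\sum_{n\ge1}\frac{p^n}n\Pr(Y_n<0).\tag{14}$$

**Proof:** The case $p=0$ is trivial. Otherwise let $X_n$ be the random walk on $\mathbb Z^d$ whose increments have the symmetric law $Q(k)=|\langle g_k,g_0\rangle|/p$, $k\ne0$. Let $H=\{k\in\mathbb Z^d:\ k\cdot\xi\le t\}$ be a half-space containing $I$, and let $j\notin H$. With $\mathbf G_H=\mathbf D_H^*\mathbf D_H$, we have the Neumann series
$$\mathbf D_H^\dagger g_j=\sum_{n\ge0}(\mathrm{Id}-\mathbf G_H)^n\mathbf D_H^*g_j.$$
Taking absolute values term by term gives
$$\|\mathbf D_H^\dagger g_j\|_1\le\sum_{n\ge1}p^n\Pr(j+X_1\in H,\dots,j+X_n\in H).\tag{15}$$

Set $Y_n=X_n\cdot\xi$. The event in (15) implies $Y_1<0,\dots,Y_n<0$. By symmetry $\Pr(Y_n<0)\le1/2$. This is strict for $n=2$, because $\Pr(X_2=0)>0$. So (14) gives
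$$\eta(H)<(1-p)^{-1/2}-1\le\alpha.$$
The pursuit therefore stays in every half-space containing $I$, hence in $J$.

Finally, $r_n$ lies in the span of the atoms of $J$, whose Gram matrix has eigenvalues at least $1-p$. Thus $a_n^2\operatorname{card}J\ge(1-p)\|r_n\|^2$, and (3) gives the rate. ■

To complete the proof of Theorem 3, let $3/4<p<1$ and $d=1$. Consider $\mathcal D_{Q,p}$ with $Q$ uniform on $\{\pm1,\dots,\pm L\}$. Since $\Pr(X_n=0)\le1/(2L)$, the right side of (14) for $Y_n=X_n$ is at least $(1-p)^{-1/2+1/(4L)}$. This exceeds $2$ for large $L$.

Take $I=\{-N,\dots,-1\}$. All terms of the Neumann series for $\mathbf D_I^\dagger g_0$ have the same sign, so (15) holds with equality for $I$ and $j=0$. By monotone convergence, $\|\mathbf D_I^\dagger g_0\|_1>1$ for large $N$. The function $f=\mathbf D_I\mathbf G_I^{-1}\mathbf 1$ has correlation $1$ with every atom of $I$, while $|\langle f,g_0\rangle|=\|\mathbf D_I^\dagger g_0\|_1>1$. The first step of MP thus leaves the interval $I$.

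## 6 Connection with the earlier examples

The slow examples of [3, 9, 10] use specially built dictionaries. Our theorems exhibit three different rates for plain boxes. Let
$$g_k=\ell^{-1/2}\mathbf 1_{[k,k+\ell]},\qquad k\in\mathbb Z,\quad1<\ell\le2.$$
After multiplying $g_k$ by $(-1)^k$, this is $\mathcal D_{Q,p}$ with $Q(\pm1)=1/2$ and $p=2(\ell-1)/\ell$. Take $f=\sum_{|k|\le R_0}(-1)^kg_k$. The error of MP on $f$ behaves as follows:

- for $\ell\le8/5$, it is at most exponentially small in $n$;
- for $\ell<2$ close enough to $2$, it is $\exp(-\Theta(\sqrt n))$;
- for $\ell=2$, it is bounded below by a negative power of $n$.

The last case shows that the lower frame bound cannot be dropped from Theorem 1. The middle case separates MP from Orthogonal Matching Pursuit, which recovers an $m$-term function in any Riesz basis in $O(m)$ steps [16].

Villemoes' theorem concerns sums of two atoms, and it does not extend to all localized frames. To see this, we hide a function in two atoms that are never picked, as is done in [9]. Start from the basis and a function $f=\mathbf D\boldsymbol c$ of Theorem 2. Add orthonormal atoms $e'_k$, $k\in\mathbb Z^d$, orthogonal to $\mathcal H$, and the atoms
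$$e''_k=\varepsilon f(\cdot-k)/\|f\|+\sqrt{1-\varepsilon^2}\,e'_k,\qquad0<\varepsilon<\|f\|/\|\boldsymbol c\|_1.$$
The result is a localized frame of dimension $d$, in which $f$ is a combination of $e'_0$ and $e''_0$. A nonzero residual in $\mathcal H$ is strictly better correlated with some old atom than with any new one. The pursuit is therefore unchanged, and $\ln(1/\|r_n\|)\asymp n^{1/(d+1)}$ for a sum of two atoms.

## 7 Conclusions

In a localized frame, wrong atoms may spread without end, but only to a distance proportional to the number of digits of accuracy gained. In the bases of Section 4 they do spread at this speed, and each fixed gain in accuracy requires revisiting the whole invaded region. This yields the worst-case cost $m\ln^{d+1}(1/\varepsilon)$.

Two questions remain open. The constant $3/4$ is optimal for confinement to the convex hull, but we have not located the value of $p$ between $3/4$ and $1$ at which exponential convergence itself is lost. Our lower bounds also use the signs of the Gram matrix, and we do not know whether the exponent $1/3$ given by Theorem 1 is attained in Gaussian Gabor frames.
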